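# The Arrow–Barankin–Blackwell Theorem for Infinite-Dimensional Polyhedra in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Pareto sets of Klee polyhedra, that is, closed convex sets with nonempty relative interior that meet every polytope in a polytope. Let the Banach space be separable and let the ordering cone have a weakly compact base. We prove that the Pareto set is a countable union of faces exposed by strictly positive functionals and is connected by line segments. Moreover, every finite union of polytopes in it contracts inside a larger one. In separable spaces both hypotheses are exact: no other closed convex set satisfies the theorem for all these cones, and no other ordering cone satisfies it for all these sets. The results extend to finite unions that are cone-convex and bounded below, and they apply to set-valued problems with bounded feasible sets in spaces not containing $c_0$.

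## 1. Introduction

Let $X$ and $Y$ be real Banach spaces, let $\Gamma\subset X$, and let $F:X\rightrightarrows Y$. By an *ordering cone* we mean a closed convex pointed cone $C\neq\{0\}$ in $Y$. We are concerned with the problem
$$C\text{-}\min F(x)\quad\text{subject to }x\in\Gamma. \tag{SVOP}$$
For linear problems in Euclidean spaces, the polyhedral theorem of Arrow, Barankin, and Blackwell (ABB) [1, 2] makes three assertions. Each Pareto value minimizes a strictly positive functional, the Pareto set consists of finitely many faces, and it is connected by line segments. After work of Zheng and Yang [3], Zheng obtained the following extension.

**Theorem Z** (see [4]). *Suppose that $\Gamma$ is a polyhedron, the graph of $F$ is a finite union of polyhedra, $F$ is $C$-convex, and $C$ has a weakly compact base. Then every Pareto value minimizes a strictly positive functional, and the Pareto solution and value sets are pathwise connected finite unions of polyhedra.*

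He and Kong [5] replaced the compactness hypothesis by polyhedrality of $C$. However, a pointed cone defined by finitely many inequalities exists only when $\dim Y<\infty$. Further extensions are due to Luan [6, 7] and to Zheng and Yang [8]. In all these papers the data are given by finitely many inequalities, possibly on a closed affine subspace. Each piece is therefore finite dimensional modulo its lineality space.

We ask for which sets and which cones the theorem holds when no such reduction is available. The answer involves Klee's notion of polyhedrality by finite-dimensional sections [9, 10], which is well studied in Banach space geometry [11, 12, 13]. Klee polyhedra may have infinitely many facets, even through a single point.

Say that a pair $(P,C)$ has the *ABB property* if its Pareto set is a countable union of faces exposed by strictly positive functionals and is connected by line segments. For separable $Y$, we prove the following (Theorems 7, 9, 13, and 16).

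1. A nonempty closed convex set has the ABB property with every ordering cone having a weakly compact base if and only if it is a Klee polyhedron.
2. An ordering cone has the ABB property with every Klee polyhedron if and only if it has a weakly compact base.

The main difficulty is connectedness. A pathwise connected countable union of faces need not be connected by line segments, as an infinite polygonal arc with its limit point shows. We use a descent argument modeled on Sierpiński's theorem on countable partitions of continua [14]. A higher-dimensional version of it gives a polyhedral form of contractibility (Theorem 15). Without any compactness, we obtain connectedness of the super efficient set when the polyhedron has only countably many cones of feasible directions (Theorem 17).

Topological connectedness and contractibility for general convex sets have been studied under compactness or other additional assumptions [2, 15, 16, 17]. Those results do not produce polygonal paths. The density theorem that also bears the name ABB is a different statement; see [18]. Smith and Ryan [19] construct possibly infinite edge paths in another class of infinite-dimensional polytopes.

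## 2. Preliminaries

We write $x\le y$ when $y-x\in C$. The dual cone is $C^+$, and $C^{+i}$ is the set of $f\in Y^*$ that are positive on $C\setminus\{0\}$. For $A\subset Y$, put
$$E(A,C)=\{a\in A: A\cap(a-C)=\{a\}\},$$
$$L_f(A)=\{a\in A:f(a)=\inf_A f\},\qquad \operatorname{Pos}(A,C)=\bigcup_{f\in C^{+i}}L_f(A).$$
Then $\operatorname{Pos}(A,C)\subset E(A,C)=E(A+C,C)$, and $L_f(A)=L_f(A+C)$ for $f\in C^{+i}$.

A *base* of $C$ is a closed convex set $\Theta$ with $0\notin\Theta$ and $C=\mathbb R_+\Theta$. We have $g\in\operatorname{int}C^+$ if and only if, for some $\rho>0$,
$$g(c)\ge\rho\|c\|\qquad(c\in C). \tag{1}$$
If $C$ has a weakly compact base, then $C^{+i}=\operatorname{int}C^+\ne\emptyset$, and bounded sequences in $C$ have weakly convergent subsequences.

For (SVOP), let $V=E(F(\Gamma),C)$ and $V_p=\operatorname{Pos}(F(\Gamma),C)$, and let $S$ and $S_p$ be their inverse images in $\Gamma$. The mapping $F$ is *$C$-convex* if $\{(x,y):y\in F(x)+C\}$ is convex.

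A *polytope* is the convex hull of a finite, possibly empty, set. A set is *connected by line segments* if any two of its points are joined in it by a path made of finitely many segments. For a convex set $P$, we denote by $\operatorname{ri}P$ its interior in its closed affine hull. The *radial cone* at $a\in P$ is $R(P,a)=\mathbb R_+(P-a)$. The radial cone of a finite intersection is the intersection of the radial cones.

A *Klee polyhedron* is a closed convex set $P$ such that $\operatorname{ri}P\neq\emptyset$ and $P\cap\Pi$ is a polytope for every polytope $\Pi$. Examples are nonempty polyhedra in closed affine subspaces, the unit ball of $c_0$ or of any polyhedral Banach space, and the pointed cone $\{y\in\ell_2:|y_n|\le y_1\text{ for all }n\}$.

**Lemma 1.** *All radial cones of a Klee polyhedron are closed. Conversely, a nonempty closed convex set $P$ with closed radial cones is a Klee polyhedron, provided that $P$ is separable or $\operatorname{ri}P\ne\emptyset$.*

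*Proof.* Let $P$ be a Klee polyhedron, $p\in\operatorname{ri}P$, and $v\in\operatorname{cl}R(P,a)$. Since $p-a\in\operatorname{ri}R(P,a)$, we have $v+s(p-a)\in R(P,a)$ for all $s>0$. The intersection of $R(P,a)$ with $\operatorname{span}\{v,p-a\}$ is a radial cone of a polytope, hence closed. Thus $v\in R(P,a)$.

Conversely, each $P\cap\Pi$ is a finite-dimensional compact convex set with closed radial cones. Such a set is a polytope [9]. Suppose that $(p_n)$ is dense in $P$. Take an absolutely convergent combination $p=\sum\lambda_np_n$ with $\lambda_n>0$ and $\sum\lambda_n=1$. The closed convex cone $R(P,p)$ contains every $\pm(p_n-p)$, so it is the closed span of $P-p$. By Baire's theorem, $p\in\operatorname{ri}P$. □

The next lemma is a form of Fonf's theorem on the boundary of a polyhedral space [11]; see also [12]. We include a proof because our sets may be unbounded.

**Lemma 2.** *Let $Y$ be separable, let $P$ be a Klee polyhedron, and let $M$ be the closed span of $P-P$. There is a countable set $D\subset Y^*$ such that, for every $a\in P$,*
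$$R(P,a)=\{v\in M: f(v)\ge0\text{ whenever }f\in D\text{ and }a\in L_f(P)\}. \tag{2}$$

*Proof.* By translation and the Hahn–Banach theorem, we may assume that $M=Y$ and $0\in\operatorname{int}P$. Let $D$ consist of the unit functionals $f$ with $R(P,b)=\{f\ge0\}$ for some $b\in P$. For such $f$, Baire's theorem shows that $L_f(P)$ has nonempty interior in $b+\ker f$. The open cones over these interiors are pairwise disjoint. Hence $D$ is countable.

The inclusion $\subset$ in (2) is clear. Let $v\notin R:=R(P,a)$. Choose $w\in\operatorname{int}R$ and let $\mu$ be the gauge of $R-w$. Since $R$ is closed, $\mu(v-w)>1$. By Mazur's theorem [20], $\mu$ is Gâteaux differentiable on a dense set. At a differentiability point $x$ close to $v-w$, the derivative $\phi$ satisfies $\phi(v-w)>1$.

Put $u=w+x/\mu(x)\in R$. Then $f=-\phi/\|\phi\|$ is the only unit functional minimized on $R$ at $u$, and $f(v)<f(u)=0$. In particular, $a\in L_f(P)$.

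Choose $t>0$ with $a+2tu\in P$ and put $b=a+tu$. A functional is minimized on $P$ at $b$ exactly when it is minimized on $R$ at $u$. Thus the closed cone $R(P,b)$ equals $\{f\ge0\}$, and $f\in D$. □

The following fact is standard and goes back to Bishop and Phelps; see [20].

**Lemma 3.** *Let $g\in\operatorname{int}C^+$ be bounded below on a closed set $B$. Every decreasing sequence in $B$ converges to a point of $B$ below all its terms, and $B\subset E(B,C)+C$.*

*Proof.* A decreasing sequence is Cauchy by (1). Given $x_1\in B$, choose $x_{n+1}\in B\cap(x_n-C)$ minimizing $g$ on this set to within $1/n$. The limit is a Pareto point. □

We shall work under the following hypothesis.

**(H)** The ordering cone $C$ has a weakly compact base $\Theta$. The set $A=P_1\cup\dots\cup P_m$ is a nonempty union of Klee polyhedra, $A+C$ is convex, and some $g\in C^{+i}$ is bounded below on $A$.

Under (H) we write
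$$B=A+C,\quad E=E(A,C),\quad I(a)=\{i:a\in P_i\},\quad R_a=\bigcup_{i\in I(a)}R(P_i,a).$$
In each finite-dimensional subspace containing a point $a\in A$, the sets $A$ and $a+R_a$ coincide near $a$.

**Lemma 4.** *Assume* (H).

(i) *Let $A'\subset A$ be weakly closed, $x_n\in A'$, $c_n\in C$, and $x_n+c_n\to y$. Then a subsequence of $(c_n)$ converges weakly to some $c\in C$ with $y-c\in A'$. In particular, $A'+C$ is closed, and so is $B$.*

(ii) *Each $a\in E$ has a neighborhood $O$ such that $x\in A$, $c\in C$, and $x+c\in O$ imply $x\in P_i$ for some $i\in I(a)$.*

*Proof.* In (i), the numbers $g(c_n)$ are bounded above. So $(c_n)$ is bounded by (1), and the assertion follows.

If (ii) fails, there are $x_n\in\bigcup_{i\notin I(a)}P_i$ and $c_n\in C$ with $x_n+c_n\to a$. Since $a\in E$, the weak limit in (i) is $0$. By (1), $c_n\to0$ in norm along a subsequence. Then $x_n\to a$ along this subsequence, which is impossible. □

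**Lemma 5.** *Assume* (H). *Every finite-dimensional subspace lies in a closed separable subspace $Y_0$ such that $(A_0,C_0)=(A\cap Y_0,C\cap Y_0)$ satisfies* (H) *and $E(A_0,C_0)=E\cap Y_0$.*

*Proof.* Let $Y_1$ be spanned by the given subspace, a point of $A$, and a point of $\Theta$. Given a separable subspace $Y_n$, fix a countable dense subset of it. For each $d$ in this subset and all rationals $r>0$ and $s\ge0$, choose, if possible, $x\in A$ and $c\in C$ with
$$\|x+c-d\|<r,\qquad g(c)\ge s.$$
Let $Y_{n+1}$ be spanned by $Y_n$ and the chosen points, and let $Y_0=\operatorname{cl}\bigcup_{n\ge1}Y_n$.

Suppose that $y=x+c\in Y_0$, where $x\in A$, $c\in C$, and $g(c)\ge s$ for a rational $s\ge0$. By the construction and Lemma 4(i), $y$ has such a decomposition with $x\in A_0$ and $c\in C_0$. Taking $s=0$ gives $A_0+C_0=B\cap Y_0$, which is convex. Taking $s>0$ gives the equality of the Pareto sets. The nonempty sets $P_i\cap Y_0$ are Klee polyhedra by Lemma 1. □

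## 3. The Structure of Pareto Sets

**Proposition 6.** *Assume* (H) *and let $a\in E$. Then $R(B,a)=R_a+C$, this cone is closed, and $a\in\operatorname{Pos}(A,C)$.*

*Proof.* The convex cone $R(B,a)$ contains $R_a$ and $C$. For the reverse inclusion, apply Lemma 4(ii) to $a+t(y-a)$, where $y\in B$ and $t>0$ is small.

Suppose that $r_n+t_n\theta_n\to v$, with $r_n\in R_a$, $t_n\ge0$, and $\theta_n\in\Theta$. We may assume that all $r_n$ lie in one cone $R(P_i,a)$, that $\theta_n\to\theta$ weakly, and that $t_n\to t\in[0,\infty]$. This cone is weakly closed by Lemma 1. If $t=\infty$, it contains $-\theta$, contrary to $a\in E$. Hence $t<\infty$ and $v-t\theta\in R_a$. This proves closedness.

The cone $R(B,a)$ misses the weakly compact convex set $-\Theta$. Strict separation gives $f\in Y^*$ that is nonnegative on $R(B,a)$ and positive on $\Theta$. □

**Theorem 7.** *Assume* (H). *Then $E=\operatorname{Pos}(A,C)\neq\emptyset$, and $E\cap\Pi$ is a finite union of polytopes for each polytope $\Pi$. If $Y$ is separable, then every nonempty $L_f(A)$ with $f\in C^{+i}$ is a Klee polyhedron, and there are $f_n\in C^{+i}$ such that*
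$$E=\bigcup_{n=1}^\infty L_{f_n}(A). \tag{3}$$

*Proof.* Lemma 3 and Proposition 6 give the first assertion. It follows that $E\cap\Pi$ is a union of faces of the polytopes $P_i\cap\Pi$.

Now let $Y$ be separable. The set $L_f(A)=L_f(B)$ is closed and convex. Its radial cone at $a$ is $R(B,a)\cap\ker f$, so Lemma 1 applies.

Let $D_i$ and $M_i$ be given by Lemma 2 for $P_i$. Fix $a\in E$. For each $i\in I(a)$, weak compactness and (2) give a finite set $J_i\subset D_i$ of functionals minimized on $P_i$ at $a$ such that the cone
$$K_i=\{v\in M_i:f(v)\ge0\text{ for all }f\in J_i\}$$
misses $-\Theta$. Put
$$G=\bigcap_{i\in I(a)}\Big(P_i\cap\bigcap_{f\in J_i}L_f(P_i)\Big).$$
Then $a\in G$, and only countably many sets $G$ can arise. Each is a Klee polyhedron by Lemma 1. We may therefore choose $b\in O\cap\operatorname{ri}G$, where $O$ is given by Lemma 4(ii).

If $b=x+c$ with $x\in A$ and $c\in C$, then $x\in P_i$ for some $i\in I(a)$. Thus $-c=x-b\in K_i$, and so $c=0$. Hence $b\in E$, and $b\in L_f(A)$ for some $f\in C^{+i}$. Since $b\in\operatorname{ri}G$, we have $G\subset L_f(A)$. Choosing one $f$ for each $G$ proves (3). □

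**Remark 8.** Let $P$ be a single Klee polyhedron and let $C$ have a weakly compact base. Then (H) holds whenever $E(P,C)\ne\emptyset$: separate $-\Theta$ from the radial cone at a Pareto point to obtain $g$.

A finite union cannot be expected in (3). For the unit ball of $c_0$ and the ray spanned by $(1/n)_n$, the Pareto set is the union of all the facets $\{y_n=-1\}$.

**Theorem 9.** *Let $P$ be a nonempty closed convex set that is separable or has nonempty relative interior. The following are equivalent.*

(i) *$P$ is a Klee polyhedron.*

(ii) *$E(P,C)=\operatorname{Pos}(P,C)$ for every ordering cone with a weakly compact base.*

(iii) *$E(P,C)=\operatorname{Pos}(P,C)$ for every ray $C$.*

*Proof.* Theorem 7 and Remark 8 give (i)⇒(ii), and (ii)⇒(iii) is clear.

If (i) fails, Lemma 1 gives $a\in P$ and $v\in\operatorname{cl}R(P,a)\setminus R(P,a)$. For $C=\mathbb R_+(-v)$, we have $a\in E(P,C)$. Every functional minimized at $a$ is nonnegative at $v$, so $a\notin\operatorname{Pos}(P,C)$. □

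To pass to (SVOP), we need to project Klee polyhedra.

**Lemma 10.** *Suppose that $X$ contains no isomorphic copy of $c_0$. If a Klee polyhedron $P\subset X\times Y$ has bounded projection on $X$, then its projection on $Y$ is a Klee polyhedron.*

*Proof.* Use the sum norm, and assume that $0\in\operatorname{ri}P$. Let $M$ be the closed span of $P$ and let $\pi:M\to Y$ be the projection.

We claim that $\pi$ has closed range and finite-dimensional kernel. Otherwise $\|\pi|_{M_0}\|\le1/2$ for some infinite-dimensional closed subspace $M_0\subset M$ [21, Proposition 2.c.4]. The other projection then embeds $M_0$ in $X$. Hence $P\cap(-P)\cap M_0$ is bounded, and it is the unit ball of an equivalent polyhedral norm on $M_0$. Every infinite-dimensional polyhedral Banach space contains $c_0$ [11], so we have a contradiction.

Write $M=\ker\pi\oplus M_1$, where $\pi$ is an isomorphism on $M_1$. By the open mapping theorem, $0\in\operatorname{ri}\pi(P)$. Bounded subsets of $Y$ have bounded inverse images in $P$. Since $\ker\pi$ is finite dimensional, it follows that $\pi(P)$ is closed. Likewise, for a polytope $\Pi$, the set $P\cap\pi^{-1}(\Pi)$ is the intersection of $P$ with a polytope. Its image $\pi(P)\cap\Pi$ is therefore a polytope. □

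**Theorem 11.** *Suppose that $X$ contains no copy of $c_0$, $\Gamma$ is bounded and convex, $C$ has a weakly compact base, and $F$ is $C$-convex. Let $\operatorname{Gr}(F)\cap(\Gamma\times Y)$ be a nonempty finite union of Klee polyhedra, and let some $g\in C^{+i}$ be bounded below on $F(\Gamma)$.*

*Then $(F(\Gamma),C)$ satisfies* (H), *$V=V_p$, and $S=S_p$. If $Y$ is separable, then $V$ is a countable union of Klee polyhedra and $S$ is a countable union of convex sets.*

*Proof.* Lemma 10 gives (H), so Theorem 7 applies.

Suppose that $[v,v']\subset V$, $v\in F(x)$, and $v'\in F(x')$, where $x,x'\in\Gamma$. For $0\le t\le1$, the point $(1-t)v+tv'$ lies in $F((1-t)x+tx')+C$. Since it is a Pareto value,
$$(1-t)v+tv'\in F((1-t)x+tx'). \tag{4}$$
Thus the inverse image in $\Gamma$ of a convex subset of $V$ is convex. □

## 4. Connectedness and Contractibility of Pareto Sets

We begin with the descent argument, which uses no compactness.

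**Proposition 12.** *Let $C$ be an ordering cone and let $B$ be closed and convex. Suppose that $R(B,a)$ is closed for each $a\in E(B,C)$, and that $E(B,C)=\bigcup_{n\ge1}L_n$, where $L_n=L_{f_n}(B)\ne\emptyset$ and $f_n\in\operatorname{int}C^+$. Then $E(B,C)$ is connected by line segments.*

*Proof.* Put two Pareto points in the same *class* if a polygonal path in $E(B,C)$ joins them. For a class $K$, let $K^\uparrow=B\cap(K+C)$. These sets cover $B$ by Lemma 3.

We first show that $K^\uparrow$ meets every segment of $B$ in a relatively open set. Let $x=a+c\in B$, where $a\in K$ and $c\in C$, and let $y\in B$. Some $f_n$ is nonnegative on the closed cone $R=R(B,a)$. Lemma 3 gives $u\in E(R,C)$ with $u\le y-a$. For all small $t\ge0$, the point $a+tu$ lies in $B$ and is a Pareto point of $a+R\supset B$. Hence $a+tu\in K$, and
$$x+t(y-x)=a+t(y-a)+(1-t)c\ \ge\ a+tu.$$
This proves the claim.

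Call a point of $B$ *mixed* if it lies in $K^\uparrow$ for two different classes. A Pareto point is never mixed. Since segments are connected, the open segment between Pareto points of different classes contains a mixed point.

Next, let $x$ be mixed and fix $n$. We find a mixed point $x'$ such that
$$x'\le x,\qquad L_n\cap(x'-C)=\emptyset. \tag{5}$$
The set $G=L_n\cap(x-C)$ is closed and convex, and it is bounded by (1). If it is empty, take $x'=x$. Otherwise it lies in one class, and there is a Pareto point $b\le x$ in another class.

Choose $j$ with $b\in L_j$, and choose $w\in Y^*$ with $w(b)<\inf_Gw$. For small $\varepsilon>0$, the functional $\phi=f_j+\varepsilon w$ satisfies
$$\phi\in\operatorname{int}C^+,\qquad \phi(b)<\inf_G\phi .$$
Both conditions are open in $\phi$. By the Bishop–Phelps theorem [20], we may assume that $\phi$ attains its minimum on $G$, say at $a$.

Let $x'$ be a mixed point of the open segment $(a,b)$. Then $x'\le x$ and $\phi(x')<\min_G\phi$. A point $z\in L_n$ with $z\le x'$ would lie in $G$ and satisfy $\phi(z)\le\phi(x')$, which is impossible. This proves (5).

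If there were two classes, (5) would give a decreasing sequence $(x_n)$ in $B$ with $L_n\cap(x_n-C)=\emptyset$. By Lemma 3, some Pareto point lies below every $x_n$. It belongs to no $L_n$, a contradiction. □

**Theorem 13.** *Under* (H), *in any Banach space, $E(A,C)$ is connected by line segments.*

*Proof.* By Lemma 5, we may assume that $Y$ is separable. Lemma 4, Proposition 6, and Theorem 7 verify the hypotheses of Proposition 12 for $B=A+C$. □

We now treat spheres of all dimensions. Give $Y$ the *finite topology*, the finest topology that is Euclidean on finite-dimensional subspaces. Its compact sets are finite dimensional. Thus, until the end of Theorem 15, a *map* from a finite complex means a continuous map whose image lies in a finite-dimensional subspace. Homotopies and $k$-connectedness refer to such maps, and $(-1)$-connected means nonempty.

We use two standard facts; see [22].

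* *Carrier lemma.* Let $T$ be a finite simplicial complex of dimension at most $k$. Assign to each simplex $\kappa$ a $(k-1)$-connected set $\Phi_\kappa$, increasing with $\kappa$. A map on a subcomplex that sends each of its simplices $\kappa$ into $\Phi_\kappa$ extends to a map on $T$ with the same property.
* *Gluing lemma.* A union of a nonempty family of open sets is $(k-1)$-connected if the intersection of every nonempty finite subfamily is $(k-1)$-connected.

A *lower set* is a norm-open convex set $Q$ with $Q-C\subset Q$. We prove the following statement by induction on $k$.

**(C$_k$)** If $Y$ is separable, $(A,C)$ satisfies (H), and $Q$ is a lower set meeting $B$, then $E\cap Q$ is $k$-connected.

Given $k\ge0$ and a lower set $Q_0$, call a lower set $Q\subset Q_0$ *null* if every map $\mathbb S^k\to E\cap Q$ is null-homotopic in $E\cap Q_0$.

**Lemma 14.** *Assume* (C$_{k-1}$). *Let $Y$ be separable, let* (H) *hold, and let $Q\subset Q_0$ be lower sets. Let $L=L_h(A)\ne\emptyset$, where $h\in C^{+i}$. If every point of*
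$$\Omega=(B\cap Q)\setminus(L+C)$$
*lies in a null set, then $Q$ is null.*

*Proof. Step 1: lifting maps from $\Omega$.* Let $W$ be a finite complex of dimension at most $k+1$, and let $W_0$ be a subcomplex. Suppose that $\beta:W\to\Omega$ is a map with $\beta(W_0)\subset E$. We show that $\beta|_{W_0}$ extends to a map $W\to E\cap Q_0$.

Subdivide so that each simplex $\sigma$ is mapped into a null set $Q^\sigma$. The sets $E\cap\bigcap_{\sigma\supset\kappa}Q^\sigma$ increase with $\kappa$ and are $(k-1)$-connected by (C$_{k-1}$). The carrier lemma gives an extension over the $k$-skeleton. Nullity then gives an extension over the remaining simplices.

If $L\cap Q=\emptyset$, then $\Omega=B\cap Q$ is convex, and this already proves the lemma. From now on, let $L\cap Q\ne\emptyset$.

*Step 2: stars.* For $z,x\in B$, write $z\prec x$ if $x+t(x-z)\in B$ for some $t>0$. This says that $z$ belongs to the smallest face of $B$ containing $x$. The relation is transitive, and $\{z:z\prec x\}$ is convex. If $x\in E$, this set lies in $E$ by Theorem 7.

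Recall that $A$ coincides with $x+R_x$ near $x$ in each finite-dimensional subspace. Hence $x\prec x'$ for all $x'\in A$ near $x$ in such a subspace. It follows that the sets
$$\operatorname{St}(z)=\{x\in E\cap Q:z\prec x\}\quad(z\in L\cap Q),\qquad N=\bigcup_{z\in L\cap Q}\operatorname{St}(z)$$
have open inverse images under maps into $E$. Also $L\cap Q\subset N$.

Given a map $\xi$ into $N$, choose a finite partition of unity $(\lambda_j)$ and points $z_j\in L\cap Q$ with $\xi(\operatorname{supp}\lambda_j)\subset\operatorname{St}(z_j)$. Then
$$z(s):=\sum_j\lambda_j(s)z_j\ \prec\ \xi(s). \tag{6}$$
The straight-line homotopy from $\xi$ to $z$ stays in $E\cap Q$ and ends in the convex set $L\cap Q$. So every map into $N$ is null-homotopic in $E\cap Q$.

*Step 3: visible points.* For $z\in L$, put
$$\Lambda(z)=\{\phi\in C^{+i}:z\in L_\phi(L)\},\qquad H_\phi=\{y:\phi(y)<\inf_L\phi\}.$$
For $\phi\in\Lambda(z)$, the set $H_\phi$ is a lower set missing $L+C$. If $z'\prec z$, then $\Lambda(z)\subset\Lambda(z')$. Say that $z$ is *visible from* a set $K$ if $K\subset H_\phi$ for some $\phi\in\Lambda(z)$. We need three properties.

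(a) *If $x\in E\setminus L$, $z\in L$, and $z\prec x$, then $z$ is visible from $x$.*

Choose $f\in C^{+i}$ with $x\in L_f(A)$. Then $z\in L_f(A)$ and $h(x)>h(z)$. So $\phi=f-\varepsilon h$ works for small $\varepsilon>0$.

(b) *If $K\subset\Omega$ is nonempty, compact, convex, and finite dimensional, then the set $\operatorname{Vis}(K)$ of points of $L\cap Q$ visible from $K$ is $(k-1)$-connected.*

In $Y\times\mathbb R$, put
$$\hat L=\{(tz,t):z\in L,\ t\ge1\},\qquad \hat Q=\{(ty,t):y\in Q,\ t>1\},$$
$$\hat C=(C\times\{0\})-\mathbb R_+(K\times\{1\}).$$
The set $\hat L$ is closed and convex. Its radial cone at $(tz,t)$ is $\{(w,s):w-sz\in R(L,z)\}$, with the extra condition $s\ge0$ when $t=1$. So $\hat L$ is a Klee polyhedron by Lemma 1.

The convex hull of $\Theta\times\{0\}$ and $-(K\times\{1\})$ is a weakly compact base of $\hat C$. Since $K\subset Q$, the set $\hat Q$ is lower for $\hat C$. It meets $\hat L$.

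The strictly positive functionals for $\hat C$ are $(y,t)\mapsto\phi(y)-\alpha t$, where $\phi\in C^{+i}$ and $\alpha>\max_K\phi$. One of them is nonnegative on $\hat L$: strictly separate $K$ from the closed convex set $L+C$, and add a small positive multiple of $h$ to the separating functional. Thus $(\hat L,\hat C)$ satisfies (H).

Such a functional is minimized on $\hat L$ at $(tz,t)$, with $t>1$, exactly when $\phi(z)=\alpha=\min_L\phi$. By Theorem 7,
$$E(\hat L,\hat C)\cap\hat Q=\{(tz,t):z\in\operatorname{Vis}(K),\ t>1\}.$$
Now (C$_{k-1}$) gives (b).

(c) *Let $p\in L\cap Q$, and let $H$ be a finite intersection of sets $H_\phi$ with $\phi\in\Lambda(p)$. If $H$ meets $B$, then $\operatorname{St}(p)\cap H$ is $(k-1)$-connected.*

The sets $p+R(P_i,p)$, $i\in I(p)$, are Klee polyhedra. By Proposition 6, the pair $(p+R_p,C)$ satisfies (H), and $B\subset p+R_p+C$. Hence $E'=E(p+R_p,C)\cap H$ is $(k-1)$-connected. It contains $\operatorname{St}(p)\cap H$, because a functional minimized on $B$ at a point of $\operatorname{St}(p)$ is also minimized at $p$.

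Homotheties with center $p$ and ratio in $(0,1]$ preserve both sets. A homothety of small ratio sends any given finite-dimensional compact subset of $E'$ into $\operatorname{St}(p)\cap H$. Indeed, $A$ and $p+R_p$ agree near $p$ in the relevant subspace, and $Q$ is a neighborhood of $p$. So $\operatorname{St}(p)\cap H$ is nonempty. Filling a sphere in $E'$ and shrinking the filling proves (c).

*Step 4: choosing visible points along a sphere.* Let $\zeta:\mathbb S^k\to E\cap Q$ be a map. After subdivision, write $\mathbb S^k=T\cup T'$, where $T$ and $T'$ are subcomplexes with $\zeta(T)\cap L=\emptyset$ and $\zeta(T')\subset N$. Put $T_0=T\cap T'$. Note that $\zeta(T)\subset\Omega$.

We construct a map $z:T\to L\cap Q$ such that
$$z(s)\text{ is visible from }\zeta(s)\quad(s\in T),\qquad z(s)\prec\zeta(s)\quad(s\in T_0). \tag{7}$$

On $T_0$, define $z$ by (6) with $\xi=\zeta|_{T_0}$. For $s\in T_0$, apply (a) to the barycenter of those $z_j$ with $s\in\operatorname{supp}\lambda_j$. This gives a functional $\phi$ and a neighborhood $O$ of $s$ in $T$ such that $\zeta(O)\subset H_\phi$ and $\phi\in\Lambda(z(s'))$ for all $s'\in O\cap T_0$.

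For a simplex $\kappa$ of $T$, let $\kappa^*$ be the union of the closed simplices of $T$ containing it, and let $K_\kappa=\operatorname{co}\zeta(\kappa^*)$. In a sufficiently fine subdivision, every $K_\kappa$ lies in $\Omega$, and $z(\kappa)\subset\operatorname{Vis}(K_\kappa)$ for $\kappa\subset T_0$. The sets $\operatorname{Vis}(K_\kappa)$ increase with $\kappa$. By (b) and the carrier lemma, $z$ extends to $T$ so that (7) holds.

*Step 5: moving the sphere into $N$.* After further subdivision, cover $T$ by subcomplexes $T_1,\dots,T_r$ with $z(T_j)\subset\operatorname{St}(p_j)$ for some $p_j\in L\cap Q$. Keep this cover fixed in later subdivisions.

For a simplex $\kappa$, let $p_\kappa$ be the barycenter of those $p_j$, $1\le j\le r$, with $\kappa\subset T_j$. For $s\in\kappa$ we have $p_\kappa\prec z(s)$, so $p_\kappa$ is visible from $\zeta(s)$. Only finitely many barycenters can occur, and each $H_\phi$ is open. Hence, in a sufficiently fine subdivision, all the sets
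$$\Lambda_\kappa=\{\phi\in\Lambda(p_\kappa):\zeta(\kappa^*)\subset H_\phi\}$$
are nonempty. By (c) and the gluing lemma,
$$\Phi_\kappa=\operatorname{St}(p_\kappa)\cap\bigcup_{\phi\in\Lambda_\kappa}H_\phi$$
is $(k-1)$-connected.

If $\kappa\subset\sigma$, then $p_\sigma\prec p_\kappa$ and $\sigma^*\subset\kappa^*$, so $\Phi_\kappa\subset\Phi_\sigma$. By (7), $\zeta(\kappa)\subset\Phi_\kappa$ for $\kappa\subset T_0$. The carrier lemma gives a map $u:T\to N$ with $u=\zeta$ on $T_0$ and $u(\kappa)\subset\Phi_\kappa$ for all $\kappa$.

For each $s\in T$, the points $u(s)$ and $\zeta(s)$ lie in a common convex set $B\cap Q\cap H_\phi\subset\Omega$. Apply Step 1 to the straight-line homotopy, with
$$W=T\times[0,1],\qquad W_0=(T\times\{0,1\})\cup(T_0\times[0,1]).$$
Extend the resulting homotopy by the stationary one on $T'$. Then $\zeta$ is homotopic in $E\cap Q_0$ to a map into $N$. By Step 2, it is null-homotopic. □

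**Theorem 15.** *Assume* (H), *in any Banach space. For every polytope $\Pi$ there is a polytope $\Pi'\supset\Pi$ such that $E\cap\Pi$ contracts to a point inside $E\cap\Pi'$. Both sets are finite unions of polytopes.*

*Proof.* By Lemma 5 and Theorem 7, it suffices to prove (C$_k$) for all $k$ and take $Q=Y$. Lemma 3 gives (C$_{-1}$).

Assume (C$_{k-1}$), and suppose that (C$_k$) fails for a lower set $Q_0$. Then $Q_0$ is not null. Write $E=\bigcup_nL_n$ as in (3), with every $L_n$ nonempty.

Suppose that $Q_{n-1}$ is not null. By Lemma 14, some point
$$y_n\in(B\cap Q_{n-1})\setminus(L_n+C)$$
lies in no null set. Let $U$ be the open unit ball. Choose $0<\delta_n<2^{-n}$ so that $y_n+2\delta_nU$ lies in $Q_{n-1}$ and misses the closed set $L_n+C$. Put $Q_n=y_n+\delta_nU-C$. This lower set lies in $Q_{n-1}$, it is not null, and its closure misses $L_n$.

We have $y_{n+1}=y_n+b_n-c_n$, with $\|b_n\|<2^{-n}$ and $c_n\in C$. Since $g$ is bounded below on $B$, (1) gives $\sum\|c_n\|<\infty$. Thus $(y_n)$ converges in norm to some $y\in B\cap\bigcap_n\operatorname{cl}Q_n$. A Pareto point below $y$ also lies in every $\operatorname{cl}Q_n$. It belongs to no $L_n$, a contradiction. □

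The next theorem shows that the hypothesis on the cone cannot be weakened.

**Theorem 16.** *Let $Y$ be separable and let $C$ be an ordering cone. Then $E(P,C)$ is connected for every Klee polyhedron $P\subset Y$ if and only if $C$ has a weakly compact base.*

*Proof.* Sufficiency follows from Remark 8 and Theorem 13.

Suppose that $C$ has no weakly compact base, so that $\dim Y=\infty$. By separability, there are unit functionals $h_i$ with $C=\bigcap_{i\ge1}\{h_i\ge0\}$. They separate points, and $f_0=\sum2^{-i}h_i\in C^{+i}$.

We first find $f\in C^{+i}$ for which $\Theta=C\cap\{f=1\}$ is unbounded. If $\Theta_0=C\cap\{f_0=1\}$ is unbounded, take $f=f_0$. Otherwise James' theorem [23] gives $\psi\in Y^*$ that does not attain its infimum $\alpha$ on $\Theta_0$. Then $f=\psi-\alpha f_0$ works.

By uniform boundedness, some $w\in Y^*$ is unbounded above on $\Theta$. Put $g=f+h_{i_0}\in C^{+i}$, where $h_{i_0}$ is not a multiple of $f$. Choose $p$ with $f(p)=1$ and $g(p)=-1$.

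Enumerate the functionals $w+jh_i$, $i,j\ge1$. Rescale them by positive factors to obtain a sequence $(w_n)$ with $\|w_n\|\to0$ and $w_n(p)\le1$. Define
$$K=\{y:f(y)\ge w_n(y)\text{ for all }n\},\qquad P=K\cap\{g\ge-1\}.$$
Then $0,p\in P$, and $f\ge0$ on $K$. If $y\in K$ and $f(y)=0$, then $w(y)+jh_i(y)\le0$ for all $i,j$. This forces $-y\in C$, and hence $y=0$.

It follows that, near any $y\in P\setminus\{0\}$, all but finitely many of the inequalities $f\ge w_n$ hold automatically. Also $R(P,0)=K$. By Lemma 1, $P$ is a Klee polyhedron.

Let $y\in P\setminus\{0\}$ with $g(y)>-1$. Choose $\theta\in\Theta$ with $w(\theta)$ so large that $w_n(\theta)\ge1$ for the finitely many indices that matter near $y$. Then $y-t\theta\in P$ for small $t>0$, so $y\notin E(P,C)$. The remaining points of $P$ minimize $f$ or $g$. Therefore
$$E(P,C)=\{0\}\cup\big(P\cap\{g=-1\}\big),$$
which is disconnected. □

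Compactness can nevertheless be removed for a class of properly efficient points. For a convex set $P$ and a cone with a bounded base, the super efficient points of Borwein and Zhuang [24] are exactly the minimizers of functionals in $\operatorname{int}C^+$.

**Theorem 17.** *Let $P$ be a Klee polyhedron in a Banach space, and suppose that it has only countably many distinct radial cones. For every norm-open convex set $\Lambda\subset Y^*$, the set $\Sigma=\bigcup_{f\in\Lambda}L_f(P)$ is a countable union of faces and is connected by line segments. In particular, this holds for the super efficient set under any ordering cone with a bounded base.*

*Proof.* We have $x\in L_f(P)$ exactly when $f\in R(P,x)^+$. Choosing one functional for each radial cone that occurs on $\Sigma$ gives countability.

If $0\in\Lambda$, then $\Sigma=P$. Otherwise let $a\in L_f(P)$ and $b\in L_g(P)$, with $f,g\in\Lambda$. Let $U^*$ be the closed dual unit ball. Choose $\varepsilon>0$ such that $W=[f,g]+\varepsilon U^*\subset\Lambda$ and $\varepsilon$ differs from each of the countably many numbers
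$$d(x)=\operatorname{dist}\big([f,g],R(P,x)^+\big),\qquad x\in P.$$
The set $W$ is weak\* compact and convex, and it misses $0$. Hence
$$K=\{y:\min\{f(y),g(y)\}\ge\varepsilon\|y\|\}$$
is an ordering cone with nonempty interior, and $K^+=\mathbb R_+W$. Both $a$ and $b$ lie in $E(P,K)$.

Let $x\in E(P,K)$. Separating $R(P,x)$ from $-\operatorname{int}K$ gives $d(x)\le\varepsilon$, and hence $d(x)<\varepsilon$. Thus $x\in L_h(P)$ for some $h\in\operatorname{int}W\subset\Lambda\cap\operatorname{int}K^+$. We can choose $h$ to depend only on $R(P,x)$. Proposition 12 now joins $a$ to $b$ by a polygonal path in $E(P,K)\subset\Sigma$. □

We finally return to (SVOP).

**Theorem 18.** *Under the hypotheses of Theorem 11, $S$ and $V$ are connected by line segments. In every Banach space $X$ containing $c_0$, there is a linear problem with $Y=\mathbb R^2$ and $C=\mathbb R^2_+$ that satisfies all the other hypotheses and has disconnected $S$ and $V$.*

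*Proof.* Theorem 13 applies to $V$, and (4) lifts polygonal paths from $V$ to $S$.

For the second assertion, it suffices to work in $\mathbb R^2\times c_0\cong c_0$ and to extend the objective by the Hahn–Banach theorem. Let $\Delta=\operatorname{co}\{(0,0),(-1,2),(2,-1)\}$, let $F(y,x)=\{y\}$, and put
$$\Gamma=\{(y,x)\in\Delta\times c_0:\ \|x\|\le1,\ n(y_1+y_2)\ge1-2x_n\text{ for all }n\}.$$
Since $x_n\to0$, we have $y_1+y_2>0$ on $\Gamma$. So only finitely many constraints matter near each point, and $\Gamma$ is a bounded Klee polyhedron.

Every $y\in\Delta\setminus\{0\}$ is attained: take $x_n=1/2$ for $n\le1/(y_1+y_2)$ and $x_n=0$ otherwise. Thus $F(\Gamma)=\Delta\setminus\{0\}$. The set $V$ consists of the two edges through the origin with the origin removed, so it is disconnected. Since $V$ is a continuous image of $S$, the set $S$ is disconnected too. □

**Remark 19.** The countability hypothesis of Theorem 17 holds for the unit ball of $c_0$ and for the polyhedron constructed in Theorem 16. By Lemma 2, it also holds for every Klee polyhedron in a separable space in which each point lies on only finitely many facets. In reflexive spaces, Theorems 7 and 13 show that the hypothesis is not needed for connectedness of the super efficient set. We do not know whether it is needed in general.
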